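# On Gaussian priors for continuous normalising flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous normalising flow represents a density as the Jacobian of the flow of a velocity field. We ask whether Bayesian inference for such models is statistically efficient under the Gaussian prior that corresponds to weight decay. This prior is independent across depth, is of Matérn type in space, and has no random or sample-size-dependent parameters. The answer depends on the dimension. For $d\ge2$ and a sufficiently smooth kernel, the Bayes predictive density attains the minimax cumulative Kullback–Leibler risk, and tempered posteriors contract at the minimax Hellinger rate. Both results hold up to logarithms, and adaptively over a range of isotropic and anisotropic Hölder classes. For $d=1$ the cumulative risk is suboptimal by a power of the sample size.

## 1. Introduction

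Normalising flows estimate a distribution by learning an invertible map that sends it to a simple reference law. Their likelihood is explicit, which makes them natural candidates for Bayesian inference. In a continuous normalising flow (Chen et al., 2018), the map is obtained by solving
$$
\partial_t\varphi_t(x)=v_t(\varphi_t(x)),\qquad \varphi_0(x)=x.
$$
We work on the torus $\mathbb T^d$ with the uniform reference law, so that the model density is
$$
p=\det D\varphi_1. \tag{1}
$$

Suppose that each layer is a combination $v_t=\sum_iw_i(t)e_i$ of features that are orthonormal in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Weight decay then penalises $\int_0^1\|v_t\|_{\mathcal H}^2\,dt$. Under the corresponding Gaussian prior the weights are independent white noises, and the flow solves
$$
d\varphi_t(x)=\sum_i e_i(\varphi_t(x))\,dB^i_t,\qquad \varphi_0(x)=x, \tag{2}
$$
with independent Brownian motions $B^i$. We denote the resulting law of $p$ by $\Pi$.

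Does inference under $\Pi$ recover an unknown density at the optimal rate? Linearisation suggests that it should not. To first order in the noise, $\log p$ is a Gaussian field whose regularity is set by the kernel, and Gaussian priors that are too smooth lose a power of the sample size. But linearisation discards the divergence-free part of the velocity. We show that volume-preserving motions allow a smooth kernel to produce rough densities at nearly the smallest possible cost in prior mass. On the circle the only such motions are rotations, and there the loss does occur.

### 1.1 Previous work

Bayesian normalising flows are used to quantify the uncertainty of learned densities (Trippe and Turner, 2018; Butter et al., 2026). Brownian flows serve as priors in image registration (Nielsen et al., 2008), and related diffusions describe random residual networks of infinite depth (Peluchetti and Favaro, 2020). We are not aware of any density estimation rate for a prior on the velocity field. For maximum likelihood over a class of velocities of prescribed smoothness, Marzouk et al. (2024) obtain rates that fall short of the minimax rate by one derivative and one dimension; see also Mirafzali and Marinescu (2026).

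Gaussian priors on $\log p$ are well understood (van der Vaart and van Zanten, 2008; Castillo, 2008). They can be made adaptive by randomising length scales (van der Vaart and van Zanten, 2009; Bhattacharya et al., 2014). Agapiou and Castillo (2024) obtain adaptation from an oversmoothing prior by replacing Gaussian coefficients with heavy-tailed ones. For compositions of Gaussian processes, Bachoc and Lagnoux (2021) treat density estimation with constrained sample paths. In regression, Finocchio and Schmidt-Hieber (2023) combine conditioning with a prior on the architecture. Castillo and Randrianarisoa (2024) ask how far such priors can be simplified, and replace both devices by horseshoe length scales. The prior $\Pi$ has none of these additions. Flows also bring two difficulties of their own: the likelihood involves derivatives of the random map, and a bijection of $\mathbb T^d$ has no spare coordinates in which to compute.

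Our proofs borrow several ideas:

- singular drifts from the simulation of diffusion bridges (Delyon and Hu, 2006);
- computation with baker's maps (Moore, 1990), and the erasure of intermediate results by reversing a computation (Bennett, 1973);
- arithmetic coding (Rissanen, 1976);
- conjugation by contractions, as in the study of distortion in diffeomorphism groups (Calegari and Freedman, 2006).

Geshkovski and Ruiz-Balet (2026) also combine compressible maps with shears, in order to construct deterministic flows.

### 1.2 Our contribution

- For $d\ge2$ and a sufficiently smooth kernel, we show that the single prior $\Pi$ adapts to unknown smoothness and anisotropy, at the minimax rate up to logarithms (Theorem 9). The result covers the exact Bayes predictive density and all tempered posteriors.
- For $d=1$ we prove that the cumulative risk is polynomially suboptimal (Theorem 12). The failure extends to autoregressive flows in every dimension.
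- We establish a small ball estimate for the endpoint of (2) together with its Jacobian (Proposition 2). Its exponent is governed by a covering number of the points being transported.

Section 2 sets out the model. Section 3 bounds the probability that the flow performs certain elementary maps, and Section 4 assembles these maps into a flow with a prescribed Jacobian. Section 5 contains the statistical results and Section 6 concludes. The longer proofs are given in the appendices.

## 2. Assumptions and Preliminaries

### 2.1 Notation and the prior

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|_\alpha$ for the Hölder norm of order $\alpha$. The number of balls of radius $h$ needed to cover a set $S$ is $\mathcal N(S,h)$.

The sample size is $n$, and $\ell=\log n$. Constants $C,c>0$ may depend on the dimension, the kernel and the fixed parameters of the function classes. They do not depend on $n$, on the data or on the individual density. All statements are for $n$ larger than a constant of the same kind.

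**Assumption 1 (Kernel).** We have $k(x,y)=\sum_{\xi\in\mathbb Z^d}\hat k(\xi)e^{2\pi i\xi\cdot(x-y)}$, where $\hat k$ is even and $\hat k(\xi)\asymp(1+|\xi|)^{-2\alpha-d}$ for some non-integer $\alpha>2$.

The main example is the periodised Matérn kernel of order $\alpha$, with any fixed amplitude and length scale. Let $\mathcal H$ be the RKHS of vector fields with kernel $kI_d$, and let $(e_i)$ be an orthonormal basis. Its norm is equivalent to that of $H^{\alpha+d/2}$, so $\mathcal H$ embeds in $C^\alpha$. Every bounded linear functional $\mathcal L$ on $C^\alpha$ therefore satisfies
$$
\sum_i|\mathcal Le_i|^2\le C\|\mathcal L\|^2. \tag{3}
$$

By Kunita (1990, Theorem 4.6.5), the Itô equation (2) generates a continuous flow of $C^{\lfloor\alpha\rfloor}$ diffeomorphisms. Its increments $\varphi_t\circ\varphi_s^{-1}$ are stationary and independent. In particular, (1) is a positive probability density. By Itô's formula, $X_t=\varphi_t(x)$ and $J_t=\log\det D\varphi_t(x)$ satisfy
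$$
dX_t=\sum_ie_i(X_t)\,dB^i_t,\qquad
dJ_t=\sum_i\operatorname{tr}De_i(X_t)\,dB^i_t-\frac12\sum_i\operatorname{tr}\big(De_i(X_t)^2\big)\,dt. \tag{4}
$$

We use the following inequality repeatedly. If $\mathcal M$ is a continuous martingale in a Hilbert space, started at zero and with total quadratic variation at most $V$, then
$$
\mathbb P\Big(\sup_t\|\mathcal M_t\|\ge a\Big)\le4e^{-a^2/(4V)}. \tag{5}
$$
This follows from the scalar exponential inequality and the reduction to two dimensions of Kallenberg and Sztencel (1991).

### 2.2 The statistical problem

We observe independent samples $x_1,\dots,x_n$ from a density $p_0$.

**Assumption 2 (Target).** For some $\beta\in(0,\infty)^d$ and $\Lambda\ge2$, we have $p_0\in\mathcal P(\beta,\Lambda)$. This class consists of the densities on $\mathbb T^d$ with values in $[1/\Lambda,\Lambda]$ whose restrictions to lines parallel to the $i$th axis have $\beta_i$-Hölder norm at most $\Lambda$, for every $i$.

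Put
$$
\kappa=\sum_{i=1}^d\frac1{\beta_i},\qquad \varepsilon_n=n^{-1/(2+\kappa)}.
$$
In the isotropic case, $\varepsilon_n=n^{-\beta/(2\beta+d)}$.

Let $m_n(x_1,\dots,x_n)=\int\prod_ip(x_i)\,d\Pi(p)$ be the marginal likelihood. Let $\hat p_i$ be the Bayes predictive density after $i$ observations, that is, the posterior mean of $p$. The *cumulative risk* is
$$
\mathcal R_n(p_0)=\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}(p_0\,|\,\hat p_i)=\mathrm{KL}(p_0^{\otimes n}\,|\,m_n),
$$
where the second equality is the chain rule.

For $\rho\in(0,1)$, the *tempered posterior* is $d\Pi_\rho(p)\propto\prod_ip(x_i)^\rho\,d\Pi(p)$. We write $d_H^2(p,p_0)=\int(\sqrt p-\sqrt{p_0})^2$. Over $\mathcal P(\beta,\Lambda)$, the minimax cumulative risk is of order $n\varepsilon_n^2$ and the minimax squared Hellinger risk is of order $\varepsilon_n^2$ (Yang and Barron, 1999).

## 3. Steering the flow

The likelihood depends only on the motion of the $n$ data points and of their Jacobians. It is therefore enough to control the flow on finite sets.

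**Definition 1 (Imitation).** Let $S$ be finite and let $G$ be a differentiable map with positive Jacobian on $S$. The flow *imitates $G$ on $S$ in time $T$ with precision $\eta$* if, for all $x\in S$,
$$
|\varphi_T(x)-G(x)|\le\eta,\qquad |\log\det D\varphi_T(x)-\log\det DG(x)|\le\eta.
$$

Since the increments are independent, lower bounds on the probabilities of such events can be multiplied over consecutive time intervals. On each interval, $S$ is the set of current positions.

**Proposition 2 (Small balls at the endpoint).** *Let $1\le\#S\le n$, $n^{-2}\le h\le1$, $0<T\le\ell^{-2}$ and $\|w\|_\alpha\le\ell^{-1/2}$. Then the flow imitates $\mathrm{id}+w$ on $S$ in time $T$ with precision $h^{\alpha-1}$, with probability at least*
$$
\exp\big(-C\,\mathcal N(S,h)\,\ell^2/T\big).
$$

*Proof.* See Appendix A. ∎

**Remark 3.** Only the endpoint is constrained. Keeping a single Brownian path within distance $\eta$ of a given curve has log-probability of order $-T/\eta^2$. This would be far too costly at the precision we need.

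We now list the maps from which our flows are built. In the rest of this section, in Section 4 and in their proofs, we take $d\ge2$ and use the coordinates $y=8x\in(\mathbb R/8\mathbb Z)^d$. The rescaling affects only the constants in Proposition 2. Set
$$
\delta=n^{-2d-5}.
$$

**Definition 4 (Gates).** A *gate* is one of the following maps, on the stated domain. Coordinates that are not mentioned are left unchanged.

1. A *translation*, or a *dilation* $y_i\mapsto\lambda y_i$ with $\lambda\in[\delta,1/\delta]$, defined where $y_i,\lambda y_i\in[-2,5]$.
2. A *threshold shear* $y_j\mapsto y_j+t\,\mathbf 1\{y_i>\theta\}$ with $j\ne i$, $|t|\le1$ and $\theta\in\{\frac12,1\}$, defined where $\delta\le|y_i-\theta|\le2$.
3. The *opening* $y\mapsto y/8$ on $[\delta,8-\delta]^d$, or its inverse.
4. The *squaring* $y_d\mapsto y_d^2$, defined where $y_d\in[1/(4\Lambda^2),1]$.
5. A *table* of size $N\le n\ell$, with entries $t_0,\dots,t_{N-1}\in[-1,1]$. It maps $y_d\mapsto y_d+t_b$ where $|y_1-b/N|\le2n^{-2}$ and $y_2,\dots,y_d\in[0,1]$.

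Gates of the first four types are assigned size $N=1$.

**Lemma 5 (Cost of a gate).** *There is a universal constant $A$ such that the following holds for $\alpha\ge Ad^2$. Let $G$ be a gate of size $N$, let $S$ be a set of at most $n$ points in its domain, and let $0<T\le1$. Then the flow imitates $G$ on $S$ in time $T$ with precision $\delta^4$, with probability at least*
$$
\exp\big(-C(N+n^{Ad^2/\alpha})\,\ell^6/T\big).
$$

*Proof.* See Appendix A. ∎

Note that the exponent is linear in the size of the table, however smooth the kernel is.

## 4. Flows as arithmetic coders

In this section we use gates to reproduce a piecewise polynomial density.

**Definition 6 (Spline densities).** For an integer $r\ge1$, let $\mathcal S(N,r,\Lambda)$ be the set of continuous densities on $\mathbb T^d$ with values in $[1/\Lambda,\Lambda]$ that are polynomials of degree at most $r$ in each variable on every cell of a uniform $K_1\times\dots\times K_d$ grid. Here the $K_i$ are powers of two with product $N$.

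We cut the torus into small cubes and stack them as slices along the last axis. Each slice is then given a thickness proportional to its probability. Finally the slices are packed together, as in arithmetic coding. There are about $n^{2d}$ slices, but all of them are processed in parallel, using tables of size $O(N)$.

**Lemma 7.** *Let $N\le n$, $q\in\mathcal S(N,r,\Lambda)$ and $x_1,\dots,x_n\in\mathbb T^d$. There are gates $G_1,\dots,G_\Gamma$ of size at most $4^{dr}N$, with $\Gamma\le C\ell^{2dr+3}$ and exactly one squaring, such that $F_j=G_j\circ\dots\circ G_1$ and $F_0=\mathrm{id}$ satisfy the following at each data point $x$:*

*(a) the closed ball of radius $\delta$ about $F_{j-1}(x)$ lies in the domain of $G_j$;*

*(b) $DF_j(x)$ is diagonal, with diagonal entries in $[\delta,1/\delta]$;*

*(c) $|\log\det DF_\Gamma(x)-\log q(x)|\le C/n$.*

*Proof.* See Appendix B. ∎

Together, Lemmas 5 and 7 give a prior mass bound that holds for every configuration of the data.

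**Proposition 8 (Prior mass).** *Let $d\ge2$, $\alpha\ge Ad^2$, $N\le n$ and $q\in\mathcal S(N,r,\Lambda)$. For all $x_1,\dots,x_n\in\mathbb T^d$,*
$$
\Pi\Big(\max_i|\log p(x_i)-\log q(x_i)|\le C/n\Big)\ge\exp\big(-C(N+n^{Ad^2/\alpha})\,\ell^{4dr+12}\big).
$$

*Proof.* Divide $[0,1]$ into $\Gamma$ equal intervals. On the $j$th interval, require the flow to imitate $G_j$ on the current positions of the data, with precision $\delta^4$. We check by induction that these positions lie in the domain of $G_j$.

For a data point $x$, let $z_j=\varphi_{j/\Gamma}(x)-F_j(x)$. If $|z_{j-1}|\le\delta$, then by (a) the gate $G_j$ is defined at the current position, and
$$
z_j=D_jz_{j-1}+\zeta_j,\qquad|\zeta_j|\le\delta^4.
$$
Every gate other than the squaring is affine on the ball in (a), so that $D_j=DG_j(F_{j-1}(x))$. For the squaring, the last diagonal entry of this matrix is modified by a factor in $[\frac12,2]$. By (b), any product of consecutive matrices $D_j$ has norm at most $2\delta^{-2}$. Hence $|z_j|\le2\Gamma\delta^2\le\delta$, which closes the induction.

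Logarithms of Jacobians add under composition, so
$$
|\log p(x)-\log\det DF_\Gamma(x)|\le\Gamma\delta^4+C\delta\le1/n.
$$
The claim follows from (c) and from $\Gamma$ applications of Lemma 5 with $T=1/\Gamma$. ∎

## 5. Adaptation

We can now prove the main result. The passage from prior mass to risk follows Barron (1998) and Zhang (2006).

**Theorem 9 (Adaptation for $d\ge2$).** *Let $d\ge2$ and $\rho\in(0,1)$, and suppose that Assumptions 1 and 2 hold with*
$$
\alpha\ge Ad^2(1+2/\kappa), \tag{6}
$$
*where $A$ is the universal constant of Lemma 5. Put $\gamma=4d\lceil\max_i\beta_i\rceil+12$. Then, uniformly over $p_0\in\mathcal P(\beta,\Lambda)$,*
$$
\mathcal R_n(p_0)\le C\,n\varepsilon_n^2\,(\log n)^\gamma,\qquad
\mathbb E\int d_H^2(p,p_0)\,d\Pi_\rho(p)\le\frac{C\,\varepsilon_n^2\,(\log n)^\gamma}{\min(\rho,1-\rho)}.
$$

*Proof.* Let $r=\lceil\max_i\beta_i\rceil$, and let $K_i$ be the largest power of two not exceeding $\varepsilon_n^{-1/\beta_i}$. Then $N=\prod_iK_i\le n\varepsilon_n^2$. By (6), also $n^{Ad^2/\alpha}\le n\varepsilon_n^2$.

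Let $I_i$ denote polynomial interpolation in the $i$th variable at $r+1$ equally spaced nodes of each grid interval, endpoints included. These operators are uniformly bounded in the supremum norm and reproduce polynomials of degree $r$. Therefore
$$
\|p_0-I_1\cdots I_dp_0\|_\infty\le C\sum_i\|p_0-I_ip_0\|_\infty\le C\varepsilon_n.
$$
Normalising the interpolant gives $q\in\mathcal S(N,r,2\Lambda)$ with $\mathrm{KL}(p_0|q)\le\int(p_0-q)^2/q\le C\varepsilon_n^2$.

For $0<\rho\le1$, let $Z_\rho=\int\prod_i(p/p_0)^\rho(x_i)\,d\Pi(p)$. Restricting the integral to the event in Proposition 8 gives
$$
\mathbb E[-\log Z_\rho]\le Cn\varepsilon_n^2\ell^\gamma+\rho\,n\,\mathrm{KL}(p_0|q)\le Cn\varepsilon_n^2\ell^\gamma. \tag{7}
$$
For $\rho=1$ the left-hand side equals $\mathcal R_n(p_0)$, which proves the first bound.

For $\rho<1$, put $\Delta(p)=-\log\int p^\rho p_0^{1-\rho}$. Jensen's inequality gives
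$$
n\int\Delta\,d\Pi_\rho\le\log\int e^{n\Delta(p)}\prod_i(p/p_0)^\rho(x_i)\,d\Pi(p)-\log Z_\rho.
$$
The integral on the right has expectation one, so its logarithm has nonpositive expectation. Moreover, the elementary inequality
$$
\rho a+(1-\rho)b-a^\rho b^{1-\rho}\ge\min(\rho,1-\rho)(\sqrt a-\sqrt b)^2
$$
shows that $\Delta(p)\ge\min(\rho,1-\rho)\,d_H^2(p,p_0)$. The second bound now follows from (7). ∎

**Remark 10 (Range of adaptation).** For isotropic classes, (6) reads $\alpha\ge Ad(d+2\beta)$. One kernel therefore covers every smoothness in a prescribed interval $(0,\beta_+]$, and a smoother kernel covers a longer interval. A mixture over kernels of unbounded order covers all $\beta$, because the mixture weight costs only a constant factor in Proposition 8.

**Remark 11 (A point estimator).** By convexity, the average $n^{-1}\sum_{i<n}\hat p_i$ of the ordinary posterior means has Kullback–Leibler risk at most $C\varepsilon_n^2(\log n)^\gamma$.

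### 5.1 The one-dimensional case

The construction in Section 4 exchanges digits between two coordinates. The next result shows that the second coordinate cannot be dispensed with.

**Theorem 12 (Failure for $d=1$).** *Let $d=1$, and suppose that Assumption 1 holds with $\alpha>2\beta+3$. Put $u=1-\beta/(\lfloor\alpha\rfloor-2)$, so that $u>\frac12$. Then*
$$
\sup_{p_0\in\mathcal P(\beta,\Lambda)}\mathcal R_n(p_0)\ge c\,n^{u/(u+\beta)}.
$$
*The exponent is strictly larger than the minimax exponent $1/(1+2\beta)$.*

*Proof.* See Appendix C. ∎

**Remark 13 (Autoregressive flows).** Consider a flow on $\mathbb T^d$ whose first coordinate evolves on its own, according to the one-dimensional equation (2). The first marginal of $p$ then has the one-dimensional prior. By the data processing inequality, Theorem 12 applies with $\beta_1$ in place of $\beta$. Such flows are therefore polynomially suboptimal on $\mathcal P(\beta,\Lambda)$ once $\beta_2,\dots,\beta_d$ are large enough.

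## 6. Conclusions

For sufficiently smooth Matérn kernels, the weight decay prior on a continuous normalising flow attains the minimax cumulative risk, up to logarithms, precisely when $d\ge2$. In those dimensions the tempered posteriors are nearly minimax as well. Neither statement requires the prior to be tuned to the target or to the sample size.

Some questions remain open. For the untempered posterior we control the predictive density, but we have not proved that individual draws contract in Hellinger distance. We have not optimised condition (6), and Theorem 9 does not cover $\beta$ close to $\alpha$. Finally, the results concern exact inference, and the flows used in the proof need not resemble those found by a sampling algorithm.

## Appendix A. Proofs for Section 3

We begin with an approximation operator. Take a periodised, compactly supported, orthonormal wavelet basis $(\psi_\lambda)$ for vector fields, of regularity greater than $\alpha+d/2$. For $\lambda$ at level $j$, write $c_\lambda(F)=2^{j(\alpha+d/2)}\langle F,\psi_\lambda\rangle_{L^2}$. The wavelet characterisations of Hölder and Sobolev spaces (Meyer, 1992) state that
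$$
\|F\|_\alpha\asymp\sup_\lambda|c_\lambda(F)|,\qquad\|F\|_{\mathcal H}^2\asymp\sum_\lambda c_\lambda(F)^2.
$$

Fix $h\in[n^{-2},1]$. Let $P_S$ be the projection onto the wavelets of level at most $\lceil\log_2(1/h)\rceil$ whose support meets $S$. A ball of radius $h$ meets boundedly many supports at each of these levels. Hence $P_S$ retains at most $C\mathcal N(S,h)\ell$ wavelets, and
$$
\|P_SF\|_\alpha\le C\|F\|_\alpha,\qquad\|P_SF\|_{\mathcal H}^2\le C\mathcal N(S,h)\,\ell\,\|F\|_\alpha^2. \tag{8}
$$
At a point $x\in S$, only the higher levels contribute to $F-P_SF$. Summing over those levels gives
$$
|(F-P_SF)(x)|\le Ch^\alpha\|F\|_\alpha,\qquad|D(F-P_SF)(x)|\le Ch^{\alpha-1}\|F\|_\alpha. \tag{9}
$$

We also use a standard consequence of the chain rule and the inverse function theorem. If $\|U-\mathrm{id}\|_\alpha$ is smaller than a suitable constant, then $U$ is a diffeomorphism and
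$$
\|F\circ U\|_\alpha+\|F\circ U^{-1}\|_\alpha\le C\|F\|_\alpha. \tag{10}
$$

**Proof of Proposition 2.** We construct a regular auxiliary process that ends near $\mathrm{id}+w$. We then add a drift to (2) that makes the points of $S$ follow it.

*Step 1: the auxiliary process.* Put $\tau_t=T-t+Th^{2\alpha}$. Let $u_t$ solve the finite-dimensional equation
$$
du_t=-\frac{u_t}{\tau_t}\,dt+\sum_iP_S[e_i\circ U_t]\,dB^i_t,\qquad U_t=\mathrm{id}+\frac tTw+u_t,\qquad u_0=0.
$$
Its coefficients are Lipschitz by (3). Let $\sigma$ be the first time at which $\max_\lambda|c_\lambda(u_t)|=\ell^{3/4}\sqrt{\tau_t}$. For $t\le\sigma\wedge T$ we have $\|U_t-\mathrm{id}\|_\alpha\le C\ell^{-1/4}$, so (10) applies.

Up to time $\sigma$, the process $c_\lambda(u_t)/\tau_t$ is a martingale. By (3) and (10), its quadratic variation at time $t$ is at most $C\int_0^t\tau_s^{-2}ds\le C/\tau_t$. Divide $[0,T]$ into at most $C\ell$ intervals, on each of which $\tau_t$ varies by a factor of at most two. Applying (5) to each interval and each retained wavelet gives
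$$
\mathbb P(\sigma\le T)\le Cn\ell^2e^{-c\ell^{3/2}}\le\tfrac14.
$$

The drift of $U_t$ is $b_t=w/T-u_t/\tau_t$. Before $\sigma$, it satisfies $\|b_t\|_\alpha\le\ell^{-1/2}/T+C\ell^{3/4}\tau_t^{-1/2}$. Since $T\le\ell^{-2}$ and $\int_0^Tdt/\tau_t\le C\ell$, we obtain
$$
\int_0^{\sigma\wedge T}\|b_t\|_\alpha\,dt\le C\ell^{-1/4},\qquad\int_0^{\sigma\wedge T}\|b_t\|_\alpha^2\,dt\le C\ell/T. \tag{11}
$$

*Step 2: the control.* Define the progressively measurable vector field
$$
v_t=P_{U_t(S)}[b_t\circ U_t^{-1}]\quad\text{for }t<\sigma,\qquad v_t=0\quad\text{for }t\ge\sigma.
$$
Before $\sigma$ the map $U_t$ is $2$-Lipschitz, so $\mathcal N(U_t(S),h)\le C\mathcal N(S,h)$. By (8), (10) and (11), we have the deterministic bound
$$
\int_0^T\|v_t\|_{\mathcal H}^2\,dt\le\mathcal E:=C\mathcal N(S,h)\,\ell^2/T. \tag{12}
$$
For each $x\in S$, let $(X_t,J_t)$ solve (4) from $(x,0)$, with $dB^i_t$ replaced by $dB^i_t+\langle v_t,e_i\rangle_{\mathcal H}\,dt$. This adds the drift $v_t(X_t)$ to the first equation and $\operatorname{tr}Dv_t(X_t)$ to the second.

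*Step 3: tracking.* Fix $x\in S$. We work until $\sigma\wedge T$, or until $|X_t-U_t(x)|$ reaches $h^\alpha/2$ if this happens earlier. Write
$$
Q_i=D\big(P_S[e_i\circ U_t]\big)(x)\,DU_t(x)^{-1}.
$$
By (3), (8), (9) and (10), and since $\alpha>2$,
$$
|v_t(X_t)-b_t(x)|\le Ch^\alpha\|b_t\|_\alpha,\qquad\sum_i\big|e_i(X_t)-P_S[e_i\circ U_t](x)\big|^2\le Ch^{2\alpha}, \tag{13}
$$
$$
|Dv_t(X_t)-Db_t(x)DU_t(x)^{-1}|\le Ch^{\alpha-1}\|b_t\|_\alpha,\qquad\sum_i|De_i(X_t)-Q_i|^2\le Ch^{2\alpha-2}. \tag{14}
$$

By (11) and (13), the drift of $X_t-U_t(x)$ contributes at most $C\ell^{-1/4}h^\alpha$. By (5), its martingale part stays below $h^\alpha/4$, except with probability $4e^{-c\ell^2}$. Outside this exceptional event, the level $h^\alpha/2$ is not reached.

For $\hat J_t=\log\det DU_t(x)$, Itô's formula gives
$$
d\hat J_t=\operatorname{tr}\big(Db_t(x)DU_t(x)^{-1}\big)\,dt+\sum_i\operatorname{tr}Q_i\,dB^i_t-\frac12\sum_i\operatorname{tr}(Q_i^2)\,dt.
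$$
By (11), (14) and the Cauchy–Schwarz inequality, the drift of $J_t-\hat J_t$ contributes at most $C(\ell^{-1/4}+T)h^{\alpha-1}$. Its martingale part stays below $h^{\alpha-1}/4$, except with probability $4e^{-c\ell^2}$.

If $\sigma>T$, then also $\|U_T-\mathrm{id}-w\|_\alpha\le C\ell^{-1/4}h^\alpha$. Let $E$ be the event that
$$
|X_T-x-w(x)|\le h^{\alpha-1}\quad\text{and}\quad|J_T-\log\det(I+Dw(x))|\le h^{\alpha-1}
$$
for every starting point $x\in S$. A union bound over $S$ shows that $\mathbb P(E)\ge\frac12$.

*Step 4: change of measure.* Let
$$
Z=\exp\Big(-\sum_i\int_0^T\langle v_t,e_i\rangle_{\mathcal H}\,dB^i_t-\frac12\int_0^T\|v_t\|_{\mathcal H}^2\,dt\Big).
$$
By (12), Girsanov's theorem applies. Under the measure $Z\,d\mathbb P$, the controlled processes jointly have the law of the solutions to (4). The probability in the proposition therefore equals $\mathbb E[Z\mathbf 1_E]$. The bound (12) also gives $\mathbb E[Z^{-1}]\le e^{\mathcal E}$. By the Cauchy–Schwarz inequality,
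$$
\mathbb E[Z\mathbf 1_E]\ge\frac{\mathbb P(E)^2}{\mathbb E[Z^{-1}]}\ge\tfrac14e^{-\mathcal E}. \qquad∎
$$

**Proof of Lemma 5.** Put $R=\lceil\ell^2\rceil$.

*Gates of types 1–4.* On its domain, each of these gates agrees with a composition of at most three flows of smooth vector fields. The fields are bounded in every $C^j$ independently of $n$, and each is run for a time $O(\log(1/\delta))$.

- Translations use constant fields. Dilations use a periodic field whose $i$th component equals $y_i$ on $[-2,5]$.
- For a threshold shear, first run $\dot y_i=\sin(\pi(y_i-\theta)/2)$ until the set $\delta\le|y_i-\theta|\le2$ has been carried into $1\le|y_i-\theta|\le2$. Next run $\dot y_j=\chi(y_i-\theta)$ for time $t$, where $\chi$ is smooth and periodic, equals $1$ on $[1,2]$ and vanishes on $[-2,-1]$. Then undo the first flow.
- For the opening, run $\dot y=V(y):=(\sin(\pi y_i/4))_i$ until $[\delta,8-\delta]^d$ has been carried into $[3,5]^d$. Next dilate all coordinates by $1/8$. Then run the field $V(8y)/8$ backwards, for the same time as the first flow. The composition is $y\mapsto y/8$. The inverse gate is obtained by reversing the three flows.
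- The squaring is the flow of $\dot y_d=y_d\log y_d$ for time $\log2$, with the field extended smoothly outside $[1/(16\Lambda^4),1]$.

Split each flow into $R$ equal steps. Each step has the form $\mathrm{id}+w$ with $\|w\|_\alpha\le C/\ell$, and its log-Jacobian is $1$-Lipschitz. By Grönwall's inequality, any composition of consecutive steps is $\delta^{-A_0}$-Lipschitz for a universal constant $A_0$. Indeed, the fields of types 1–3 have universal Lipschitz constants, and the squaring is run for a bounded time.

Apply Proposition 2 to each step, with $h^{\alpha-1}=\delta^{A_0+5}$. For $A$ large enough, $h\ge n^{-2}$. The accumulated position errors are at most $C\ell^2\delta^5$, and the accumulated log-Jacobian errors are at most $C\ell^4\delta^5$. Both are smaller than $\delta^4$. Every covering number involved is at most $Ch^{-d}\le Cn^{Ad^2/\alpha}$.

*Tables.* Let $\chi$ now be a smooth function that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Put
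$$
g(y_1)=\sum_bt_b\,\chi(Ny_1-b),\qquad s_0=n^{-\alpha-1}.
$$
Then $\|s_0g\|_\alpha\le Cs_0N^\alpha\le\ell^{-1/2}$. We perform the table in $2R+1$ steps. The first $R$ steps each contract $y_2,\dots,y_d$ by the factor $s_0^{1/R}$. The next step adds $s_0g(y_1)$ to $y_d$. The last $R$ steps undo the contraction. Every step satisfies the norm condition of Proposition 2.

Consider a step at the end of which the total contraction factor is $s\in[s_0,1]$. For this step we take $h^{\alpha-1}=s\delta^5$. Again $h\ge n^{-2}$ when $A$ is large enough. If the contracted coordinates are divided by $s$, the error made in the step is at most $\delta^5$. All steps are affine near the points, so these errors add up to at most $(2R+1)\delta^5\le\delta^4$. The same bound holds for the log-Jacobians.

At the start of the step, the points lie in $N$ boxes with first side at most $Cn^{-2}$ and other sides at most $Cs$. If $s\le h$, their covering number is at most $CN$. If $s>h$, then $h^{\alpha-2}>\delta^5$, and the covering number is at most $Ch^{-d}\le Cn^{Ad^2/\alpha}$.

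*Total cost.* In every case there are between $\ell^2$ and $C\ell^2$ steps, and we divide the time $T$ equally among them. Multiplying the bounds from Proposition 2 proves the lemma. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 7.** Choose $m$ with $n^2\le2^m<2n^2$, and put $M=dm$.

*Step 1: stacking.* For $y_i,y_j\in(0,1)$, let $\mathsf B_{j\to i}$ consist of the four consecutive gates
$$
y_i\mapsto y_i+\mathbf 1\{y_j>\tfrac12\},\qquad y_j\mapsto y_j-\tfrac12\mathbf 1\{y_i>1\},\qquad y_i\mapsto y_i/2,\qquad y_j\mapsto2y_j.
$$
This is the baker's map. It removes the leading binary digit of $y_j$ and places it in front of the digits of $y_i$. Its Jacobian is one and its inverse is $\mathsf B_{i\to j}$.

Any $n$ points on a circle of unit length leave a gap of length at least $1/n$. Hence there is $s\in[0,2^{-m})^d$ such that, for every data point $x$, all coordinates of $2^m(x+s)$ are at distance at least $1/(2n)$ from $\mathbb Z$. We translate $x$ by $s$ and apply the opening gate. The coordinate $y$ now equals the representative of $x+s$ in $(0,1)^d$.

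Next, apply $\mathsf B_{i\to d}$ exactly $m$ times for each $i<d$. The first $M$ digits $a=(a_1,\dots,a_M)$ of $y_d$ now list, in a fixed order, the first $m$ digits of every coordinate of $x+s$. For $0\le j\le M$, we call the number $\omega$ in
$$
y_d=\sum_{i\le j}a_i2^{-i}+2^{-j}\omega
$$
the *remainder at level $j$*. At this stage $y_1,\dots,y_{d-1}$ and the remainder at level $M$ lie in $[\frac1{2n},1-\frac1{2n}]$.

Call a digit *coarse* if it is one of the $\log_2N$ digits that determine the grid cell of $q$. A function of the digits has *degree at most $e$* if, for each fixed value of the coarse digits, it is a polynomial of total degree at most $e$ in the others. Summing over some of the digits, or fixing them, does not increase the degree.

Let $q(a)$ be the value of $q$ at the lower corner of the dyadic cube encoded by $a$. This function has degree at most $dr$. By Markov's inequality for polynomials, $q$ is $Cn$-Lipschitz on the torus. Consequently,
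$$
q(a)=q(x)+O(1/n),\qquad2^{-M}\sum_aq(a)=1+O(1/n). \tag{15}
$$

*Step 2: two routines.* The following routines change the remainder at a level $j$ and preserve $y_1,\dots,y_{d-1}$ and $a_1,\dots,a_j$. We use them only when the remainder lies in $(0,1)$ both before and after.

*Routine I* performs $\omega\mapsto\psi(\omega)$, where $\psi$ is an increasing affine map or the square. Apply $\mathsf B_{d\to1}$ exactly $j$ times, so that $y_d=\omega$. Apply $\psi$ to $y_d$, and then apply $\mathsf B_{1\to d}$ exactly $j$ times. This takes $O(\ell)$ gates.

*Routine II* performs $\omega\mapsto\omega+g(a_1,\dots,a_j)$, where $|g|\le1$ and $g$ has degree at most $2dr$. Expand $g$ in the characters $\prod_{i\in I}(-1)^{a_i}$ of the digits that are not coarse. The coefficients are functions of the coarse digits. They are averages of $\pm g$, and they vanish when $\#I>2dr$. Thus $g=\sum_Ig_I$, with at most $(M+1)^{2dr}$ terms. Each term is bounded by one and depends on at most $\log_2N+2dr$ digits.

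First use Routine I to replace $\omega$ by $\frac12+(\omega-\frac12)/n$. Then, for each term $g_I$, with relevant digits $a_{i_1},\dots,a_{i_e}$, proceed as follows.

1. Dilate $y_1$ by $n^{-2}$.
2. Add $\sum_{l\le e}2^{-l}a_{i_l}$ to $y_1$, one digit at a time. To add $ta_i$, apply $\mathsf B_{d\to1}$ exactly $i-1$ times, add $2^{1-i}t\,\mathbf 1\{y_d>\frac12\}$ to $y_1$, and apply $\mathsf B_{1\to d}$ exactly $i-1$ times. The digits return unchanged, because every partial sum lies in $(0,1)$.
3. Now $y_1$ is within $n^{-2}$ of a multiple of $2^{-e}$, and this multiple determines $g_I$. Use a table of size $2^e\le4^{dr}N$ to add $2^{-j}g_I/n$ to $y_d$.
4. Subtract the digits added in item 2, by the same method, and dilate $y_1$ by $n^2$.

During these operations the remainder stays within $C\ell^{2dr}/n$ of $\frac12$, so the tables never alter $a_1,\dots,a_j$. Finally use Routine I with $\psi(\omega)=\frac12+n(\omega-\frac12)$. In total, Routine II takes $O(\ell^{2dr+2})$ gates, and its derivative is the identity.

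*Step 3: setting the thickness.* We work at level $M$. Put $f(a)=q(a)/(2\Lambda)\in[1/(2\Lambda^2),\frac12]$. Using Routines I, II and I in turn, perform
$$
\omega\mapsto\frac\omega n\mapsto f(a)+\frac\omega n\mapsto\Big(f(a)+\frac\omega n\Big)^2. \tag{16}
$$
For points with digits $a$, the coordinate $y_d$ now lies in an interval of length
$$
L(a)=2^{-M}\Big(\frac{2f(a)}n+\frac1{n^2}\Big).
$$
We call this interval the *block* of $a$. Each data point is at distance at least
$$
\frac{2^{-M}}{2\Lambda^2n^2}\ge n^{-2d-3} \tag{17}
$$
from the ends of its block. Apply Routine II with $g=\frac12-f^2-2^{M-1}L$, which has degree at most $2dr$. Each block is then centred in its dyadic interval.

*Step 4: packing.* For a shorter string $a\in\{0,1\}^j$, let $L(a)$ be the sum of $L$ over all extensions of $a$ to $M$ digits. This function has degree at most $dr$, and $2^jL(a)\le2/n$.

Suppose that at level $j$ the data with prefix $a$ lie in a centred block of length $L(a)$, at distance at least $n^{-2d-3}$ from its ends. Apply Routine II at level $j$ with
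$$
g(a)=\tfrac12(1-2a_j)\big(1-2^jL(a)\big).
$$
For each $a'\in\{0,1\}^{j-1}$, the blocks of $a'0$ and $a'1$ now meet at the midpoint of the dyadic interval of $a'$. Their union is a block of length $L(a')$. Centre it by applying Routine II at level $j-1$ with
$$
g(a')=2^{j-2}\big(L(a'0)-L(a'1)\big).
$$
Both functions $g$ are bounded by one and have degree at most $dr+1\le2dr$. The hypothesis now holds at level $j-1$.

After $M$ rounds a single block remains. By (15), its length is
$$
L(\emptyset)=\frac{1+O(1/n)}{\Lambda n}.
$$
Map it affinely onto $(0,1)$ and apply the inverse of the opening gate. We have used Routine II exactly $2M+2$ times, so $\Gamma\le C\ell^{2dr+3}$.

*Step 5: verification.* For (a), consider first the distances from the thresholds of the shears and from the faces of the cube in the opening gates.

- In Step 1 these distances are at least $2^{-M}/(2n)$.
- In a routine at level $j$, before digits are moved, $y_d$ is at distance at least $n^{-2d-3}$ from $2^{-j}\mathbb Z$. This follows from (16) and (17), or from the remainder being close to $\frac12$. Removing leading digits of $y_d$ only increases the distance from the corresponding grid.
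- Before digits are placed in front of it, $y_1$ is at distance at least $n^{-3}/2$ from $\mathbb Z$. Placing digits in front reduces the distance from the corresponding grid by a factor of at most $2^M\le(2n^2)^d$.
- Before the final gate, every coordinate is at distance at least $n^{-2d-3}$ from $\{0,1\}$.

All these distances are at least $n^{-2d-4}\ge2\delta$. Between the two opening gates all coordinates lie in $[-1,2]$, and the dilation factors are $2^{\pm1}$, $n^{\pm1}$, $n^{\pm2}$ and $1/L(\emptyset)$. The argument of the squaring lies in $[1/(2\Lambda^2),\frac34]$. Each table is applied within $n^{-2}$ of its grid. This proves (a).

For (b), every gate has a diagonal derivative. After Step 1 the entries are $2^m/8$ in the first $d-1$ coordinates and $2^{-(d-1)m}/8$ in the last. Step 3 multiplies the last entry by a factor of order $1/n$, and the final affine map multiplies it by a factor of order $n$. Inside the routines, the first entry is temporarily multiplied by a factor in $[2^{-M}n^{-2},1]$, and the last by a factor in $[1/n,2^M]$. All entries therefore stay in $[\delta,1/\delta]$.

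For (c), the Jacobians of the two opening gates cancel. The baker's maps and Routine II preserve volume. There remain only (16) and the final affine map, so by (15)
$$
\det DF_\Gamma(x)=\frac{2(f(a)+\omega/n)}{n\,L(\emptyset)}=q(x)\big(1+O(1/n)\big). \qquad∎
$$

## Appendix C. Proofs for Section 5

**Proof of Theorem 12.** Put $j=\lfloor\alpha\rfloor-2$, so that $j>2\beta$ and $u=1-\beta/j$. Let $R=\lceil n^{u/(2u+2\beta)}\rceil$.

*Step 1: factorising the flow.* Choose $c_1$ such that $\|f-\mathrm{id}\|_{H^{j+2}}\le c_1$ implies $\|f-\mathrm{id}\|_{C^{j+1}}\le\frac12$. For such $f$, the chain rule and (3) give
$$
\sum_i\|e_i\circ f\|_{H^{j+2}}^2\le C.
$$
Here we use that $j+2<\alpha$, that $f^{(j+2)}$ enters linearly, and that all lower derivatives of $f$ are bounded.

Let $\sigma_1$ be the first time at which $\|\varphi_t-\mathrm{id}\|_{H^{j+2}}=c_1$. Until then, $\varphi_t-\mathrm{id}$ is an $H^{j+2}$-valued martingale with quadratic variation at most $Ct$. By (5), $\mathbb P(\sigma_1\le t)\le4e^{-c/t}$.

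Restart the flow at time $\sigma_1$ and repeat. By the strong Markov property, the successive durations $\sigma_1,\sigma_2,\dots$ are independent and identically distributed. If $\sigma_1+\dots+\sigma_R\le1$, then at least $R/2$ of them are at most $2/R$. This event has probability at most $2^R(4e^{-cR})^{R/2}\le e^{-c'R^2}$. Outside it,
$$
\varphi_1=f_R\circ\dots\circ f_1,\qquad\|f_i-\mathrm{id}\|_{C^{j+1}}\le\tfrac12, \tag{18}
$$
where some factors may be the identity.

*Step 2: regularity on most intervals.* We use a higher-order form of the classical bounded distortion argument of Denjoy. Assume (18), and put $F_i=f_i\circ\dots\circ f_1$ and $F_0=\mathrm{id}$. Divide the circle into $2R$ equal intervals. Call such an interval $I$ *good* if
$$
\sum_{i=0}^{R-1}|F_i(I)|\le1,
$$
where $|\cdot|$ denotes length. These sums add up to $R$ over all the intervals, so at least $R$ intervals are good.

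We claim that on a good interval
$$
|F_i^{(l)}|\le C\,|F_i(I)|\,|I|^{-l},\qquad0\le i\le R,\quad1\le l\le j+1, \tag{19}
$$
with $C$ independent of $R$. Write
$$
g_i=\log F_i'=\sum_{i'<i}(\log f'_{i'+1})\circ F_{i'}.
$$
Since $I$ is good, the oscillation of $g_i$ on $I$ is at most $C$. This gives (19) for $l=1$.

Suppose that (19) holds up to order $l\le j$. In Faà di Bruno's formula, every term of a derivative of $(\log f'_{i'+1})\circ F_{i'}$ contains at least one derivative of $F_{i'}$. Since $|F_{i'}(I)|\le1$, it follows that
$$
|g_i^{(l')}|\le C|I|^{-l'}\sum_{i'<i}|F_{i'}(I)|\le C|I|^{-l'},\qquad1\le l'\le l.
$$
Differentiating $F_i'=e^{g_i}$ exactly $l$ times gives (19) at order $l+1$. In particular, $p=F_R'$ satisfies
$$
\sup_I|p^{(j)}|\le C\,|\varphi_1(I)|\,R^{j+1} \tag{20}
$$
on every good interval.

*Step 3: a target far from all such densities.* Let $C_1$ be a large constant. Let $K$ be the smallest multiple of $2R(j+1)$ exceeding $(C_1R)^{1/u}$. Then
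$$
nK^{-2\beta}\asymp K^{2u}\asymp R^2\asymp n^{u/(u+\beta)}.
$$
Since $K$ is even, $p_0(x)=1+c_2K^{-\beta}\sin(\pi Kx)$ is a density on the circle. It belongs to $\mathcal P(\beta,\Lambda)$ when $c_2$ is small.

Let $\mathbf p$ and $\mathbf p_0$ be the vectors of masses that $p$ and $p_0$ give to the $K$ bins $[b/K,(b+1)/K)$. Partition the bins inside the good intervals into groups of $j+1$ consecutive bins. There are at least $K/(2j+2)$ groups. In each group, form the $j$th finite difference of the masses.

The entries of $\mathbf p_0$ alternate about $1/K$. Each of its differences therefore has absolute value $2^{j+1}c_2K^{-\beta-1}/\pi$, and these absolute values sum to at least $cK^{-\beta}$.

For $\mathbf p$, a difference inside $I$ has absolute value at most $K^{-j-1}\sup_I|p^{(j)}|$. By (20) and $\sum_I|\varphi_1(I)|\le1$, these absolute values sum to at most $C(R/K)^j\le CC_1^{-j}K^{-\beta}$.

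The groups are disjoint, and the coefficients of the differences are bounded by $2^j$. For $C_1$ large enough we conclude that
$$
\|\mathbf p-\mathbf p_0\|_1\ge2c_3K^{-\beta} \tag{21}
$$
for some $c_3>0$, whenever (18) holds.

*Step 4: testing.* Let $\hat{\mathbf p}$ be the vector of empirical bin frequencies, and let
$$
E=\{\|\hat{\mathbf p}-\mathbf p_0\|_1\le c_3K^{-\beta}\}.
$$
Under any density $p$, Hoeffding's inequality and a union bound over sets of bins give
$$
\mathbb P(\|\hat{\mathbf p}-\mathbf p\|_1\ge t)\le2^Ke^{-nt^2/2}.
$$
Since $u>\frac12$, we have $K=o(nK^{-2\beta})$. Hence $E$ has probability at least $\frac12$ under $p_0^{\otimes n}$. By (21), it has probability at most $e^{-cR^2}$ under $p^{\otimes n}$ whenever (18) holds. Together with Step 1, this gives $\int_Em_n\le2e^{-cR^2}$. The data processing inequality now yields
$$
\mathcal R_n(p_0)\ge\frac12\log\frac1{\int_Em_n}-\log2\ge c\,n^{u/(u+\beta)}. \qquad∎
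$$

## References

S. Agapiou and I. Castillo. Heavy-tailed Bayesian nonparametric adaptation. *Annals of Statistics*, 52, 2024.

F. Bachoc and A. Lagnoux. Posterior contraction rates for constrained deep Gaussian processes in density estimation and classification. arXiv:2112.07280, 2021.

A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, 1998.

C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.

A. Bhattacharya, D. Pati and D. Dunson. Anisotropic function estimation using multi-bandwidth Gaussian processes. *Annals of Statistics*, 42, 2014.

A. Butter, S. Diefenbacher, T. Plehn and L. Vogel. Know what you don't flow. arXiv:2608.21509, 2026.

D. Calegari and M. H. Freedman. Distortion in transformation groups. *Geometry & Topology*, 10, 2006.

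I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2, 2008.

I. Castillo and T. Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737, 2024.

R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. In *NeurIPS*, 2018.

B. Delyon and Y. Hu. Simulation of conditioned diffusion and application to parameter estimation. *Stochastic Processes and their Applications*, 116, 2006.

G. Finocchio and J. Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. *Journal of Machine Learning Research*, 24, 2023.

B. Geshkovski and D. Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606, 2026.

O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88, 1991.

H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

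Y. Marzouk, Z. Ren, S. Wang and J. Zech. Distribution learning via neural differential equations: a nonparametric statistical perspective. *Journal of Machine Learning Research*, 25, 2024.

Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

E. Mirafzali and R. Marinescu. Geometry and stochastic analysis of flow and diffusion models: a survey. arXiv:2611.12107, 2026.

C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64, 1990.

M. Nielsen, P. Johansen, A. D. Jackson, B. Lautrup and S. Hauberg. Brownian warps for non-rigid registration. *Journal of Mathematical Imaging and Vision*, 31, 2008.

S. Peluchetti and S. Favaro. Infinitely deep neural networks as diffusion processes. In *AISTATS*, 2020.

J. Rissanen. Generalized Kraft inequality and arithmetic coding. *IBM Journal of Research and Development*, 20, 1976.

B. L. Trippe and R. E. Turner. Conditional density estimation with Bayesian normalising flows. arXiv:1802.04908, 2018.

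A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Annals of Statistics*, 36, 2008.

A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 37, 2009.

Y. Yang and A. R. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.
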